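# The optimal order of nonnegative inertial acceleration of the Krasnosel'skiĭ-Mann iteration for affine operators with an error bound

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how much speed nonnegative inertial factors can add to the Krasnosel'skiĭ-Mann iteration for affine non-expansive operators with an error bound of modulus $\delta\le 1/10$. All past increments may be used, with factors summing to at most $\tau$ at each step. Up to absolute constants, the best worst-case exponential rate is $\delta^2+\min\{\tau,1/3\}^{2/3}\delta^{4/3}$. Thus positive inertia with long memory raises the rate of the Douglas-Rachford splitting for two subspaces from order $\delta^2$ to order $\delta^{4/3}$, and no enlargement of the bound $1/3$ improves this order. The lower bounds hold even for factors chosen with full knowledge of the operator. The upper bound is attained by explicit factors that depend on $\delta$ and need four auxiliary vectors. In contrast, prescribed nonnegative factors that ensure convergence for every non-expansive operator with a fixed point cannot exceed the order $\delta^2$.

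**Keywords** Non-expansive operator · Krasnosel'skiĭ-Mann iteration · inertial factor · error bound · lower bound · Douglas-Rachford splitting

**Mathematics Subject Classification** 47H09 · 47J26 · 65K15 · 90C60

## 1 Introduction

Let $T$ be a non-expansive operator on a real Hilbert space $\mathcal H$, with a nonempty set $\operatorname{Fix}T$ of fixed points. The inertial Krasnosel'skiĭ-Mann iteration of Maingé [11] is

$$y_k=x_k+t_k(x_k-x_{k-1}),\qquad x_{k+1}=(1-\alpha_k)y_k+\alpha_kT(y_k). \tag{1}$$

Dong [7] gave simple conditions on $t_k\ge0$, free of iterates, under which (1) converges weakly. For $\alpha_k\equiv 1/2$, the case of the Douglas-Rachford splitting, they allow any upper bound below $1/3$, as in the inertial proximal point algorithm [1]. Other conditions appear in [4, 5, 12].

Larger inertial factors are sought in the hope of faster convergence. We ask how much can be gained in this way, if the factors may have any size and may be attached to all past increments, but remain nonnegative. We measure the gain on affine operators satisfying the error bound

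$$\|x-T(x)\|\ge 2\delta\operatorname{dist}(x,\operatorname{Fix}T),\qquad \forall x\in\mathcal H. \tag{2}$$

By *rate* $\gamma$ we mean that the error decays like $e^{-\gamma n}$.

Two rates serve as benchmarks. Without inertia, the choice $\alpha_k\equiv1/2$ has rate about $\delta^2/2$, and this is exact for the Douglas-Rachford splitting of two subspaces [3]. Halpern's iteration, which steps back toward its starting point, has rate of order $\delta$ when restarted every $\lceil 2/\delta\rceil$ steps; this follows from Lieder's bound [9].

Earlier evidence on positive inertia in this setting is discouraging. The closest work is that of Poon and Liang [14]. For an example with two subspaces, they found that one positive inertial term slows the Douglas-Rachford splitting down, and they obtained an improvement by adding a second term with a negative factor. Examples in which inertia hurts or helps are also given in [12]. Lower bounds for stationary methods with a fixed number of past iterates were proved in [8] for monotone games. These results do not cover nonnegative factors with unlimited memory.

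We prove that, for $\delta\le1/10$ and nonnegative factors summing to at most $\tau\in[0,+\infty]$ at each step, the best worst-case rate has the order

$$\Gamma(\delta,\tau):=\delta^2+\min\{\tau,1/3\}^{2/3}\,\delta^{4/3}. \tag{3}$$

For each fixed $\tau>0$ the exponent is $4/3$, strictly between the two benchmarks. To our knowledge, both the acceleration and its limit are new. We also show that prescribed nonnegative factors which give convergence for all non-expansive operators, such as those in [7], are limited to the order $\delta^2$.

Sect. 2 collects the tools, and Sect. 3 describes the iteration and the new factors. Their rate is proved in Sect. 4. Sect. 5 contains the lower bounds, which rest on an integral inequality valid for all nonnegative factors. Sect. 6 combines the two sides and treats the Douglas-Rachford splitting. Sect. 7 lists what remains open.

## 2 Preliminary Results

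This section fixes the class of operators and recalls some facts from complex analysis. Throughout, $0<\delta\le 1/10$.

**Definition 1** The class $\mathcal T_\delta$ consists of all affine non-expansive operators $T$, on any real Hilbert space, that have a fixed point and satisfy (2).

Let $T\in\mathcal T_\delta$, and let $\bar x$ be the projection of the starting point $x_0$ onto $\operatorname{Fix}T$. Our iterations commute with translations, so we may assume $\bar x=0$. Then $T$ is linear and $\operatorname{Fix}T=\operatorname{Fix}T^*$. Hence $(\operatorname{Fix}T)^\perp$ is invariant under $T$ and contains all iterates. On this subspace, and on its complexification, the operator $S:=(I+T)/2$ satisfies

$$\|S\|\le1,\qquad \|x-Sx\|\ge\delta\|x\|,\qquad \operatorname{Re}\langle x-Sx,Sx\rangle=\tfrac14\left(\|x\|^2-\|Tx\|^2\right)\ge0. \tag{4}$$

In particular, $\|Sx\|^2\le(1-\delta^2)\|x\|^2$ there.

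We write $\mathbb T$ for the unit circle, $m$ for normalized arc length, and

$$\mathbb T_d:=\{\mu\in\mathbb T:\ |\mu-1|\ge2d\}.$$

The Poisson kernels of the right half-plane at $s>0$ and of the exterior of the unit disk at $v$ are

$$H_s(\omega):=\frac{s}{\pi(\omega^2+s^2)},\qquad \Pi(v,z):=\frac{|v|^2-1}{|v-z|^2}.$$

We have $\int_{\mathbb R} u(i\omega)H_s(\omega)\,d\omega=u(s)$ if $u$ is bounded and continuous on $\operatorname{Re}w\ge0$ and harmonic inside. The same formula holds for $u(w)=\log|1+w|$. We shall use the probability density

$$K_s(\omega):=2H_s(\omega)-H_{2s}(\omega)=\frac{6s^3}{\pi(\omega^2+s^2)(\omega^2+4s^2)}.$$

The next statement is a case of Hirschman's lemma [16, Chap. V, Lemma 4.2].

**Lemma 2.1** *Let $F$ be continuous on $0\le\operatorname{Re}z\le1$ and analytic inside, with $\log|F(z)|\le C(1+|\operatorname{Im}z|)$ for some $C$. Then*

$$\log|F(1/2)|\le\frac12\int_{\mathbb R}\frac{\log|F(iy)|+\log|F(1+iy)|}{\cosh\pi y}\,dy.$$

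## 3 Inertial Krasnosel'skiĭ-Mann iteration with memory

Here we state the general iteration, recall the result of [7] for comparison, and introduce our factors.

Given $x_0\in\mathcal H$, consider

$$y_k=x_k+\sum_{j=1}^k t_{k,j}(x_j-x_{j-1}),\qquad x_{k+1}=(1-\alpha_k)y_k+\alpha_kT(y_k),\qquad k=0,1,\dots \tag{5}$$

The use of several past increments goes back to Polyak [13]; see [6] for the Krasnosel'skiĭ-Mann iteration. For $\tau\in[0,+\infty]$, we call the parameters *$\tau$-admissible* if

$$\alpha_k\in[0,1],\qquad t_{k,j}\ge0,\qquad \sum_{j=1}^k t_{k,j}\le\tau\qquad\text{for all } k \text{ and } j.$$

The iteration (1) with $t_0=0$ is the case where only $t_{k,k}=t_k$ may be nonzero.

**Proposition 1** ([7, Theorem 4.1]) *Let $T:\mathcal H\to\mathcal H$ be non-expansive with a fixed point, and let $\varepsilon>0$ be small. The iteration (1) converges weakly to a fixed point whenever*

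$$\alpha_k\in[1/2,1-\varepsilon],\qquad t_0=0,\qquad t_k\le t_{k+1}\le\frac{1-(1+\varepsilon)\alpha_k}{1+\alpha_k}.$$

These parameters are $1/3$-admissible. Ours are too, but they spread the inertia over a number of increments of order $1/\delta$. For $3\delta\le\tau\le1/3$, set

$$\beta:=\frac{\delta}{50},\qquad \eta:=(4\tau\beta^2)^{1/3},\qquad \gamma:=\frac{\eta^2}{120}, \tag{6}$$

and define

$$g(\xi)=\sum_{l\ge0}g_l\xi^l:=\frac\tau4\left(\frac{\beta}{1+\beta-\xi}\right)^2\left(\frac{\eta}{1+\eta-\xi}+\frac{3\beta}{1+\beta-\xi}\right).$$

Each fraction is a geometric series with positive terms, so $g_l>0$ and $\sum_l g_l=g(1)=\tau$. Thus the choice

$$\alpha_k\equiv1/2,\qquad t_{k,j}:=g_{k-j} \tag{7}$$

is $\tau$-admissible.

There is no need to store the past iterates. Put $x_{-1}=x_0$ and $a_{-1}=b_{-1}=c_{-1}=d_{-1}=0$. Then (5) with (7) reads

$$a_k=\frac{a_{k-1}+\beta(x_k-x_{k-1})}{1+\beta},\quad b_k=\frac{b_{k-1}+\beta a_k}{1+\beta},\quad c_k=\frac{c_{k-1}+\beta b_k}{1+\beta},\quad d_k=\frac{d_{k-1}+\eta b_k}{1+\eta},$$

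$$y_k=x_k+\frac\tau4(3c_k+d_k),\qquad x_{k+1}=\frac{y_k+T(y_k)}2.$$

## 4 Convergence

We now show that (7) has a rate of order $(\tau\delta^2)^{2/3}$. The argument uses one scalar estimate, proved in the Appendix.

**Lemma 4.1** *Let $3\delta\le\tau\le1/3$ and $N(\xi):=(1-\xi)(1-\xi g(\xi))$. If $|\xi|\le1+\gamma$, then $|\xi|\le1.01$, $|g(\xi)|\le0.34$, and*

$$|N(\xi)|\le\delta/2\qquad\text{or}\qquad \operatorname{Re}N(\xi)\ge\gamma.$$

**Theorem 4.1** *Let $0<\delta\le1/10$, $3\delta\le\tau\le1/3$ and $T\in\mathcal T_\delta$. Let $\bar x$ be the projection of $x_0$ onto $\operatorname{Fix}T$. Then the iteration (5) with the parameters (7) satisfies*

$$\|x_n-\bar x\|\le\frac3\gamma(1+\gamma)^{-n}\|x_0-\bar x\|,\qquad n=0,1,\dots,$$

*where $\log(1+\gamma)\ge(\tau\delta^2)^{2/3}/9000$.*

*Proof* As in Sect. 2, assume $\bar x=0$ and work on the complexification of $(\operatorname{Fix}T)^\perp$. Let $X(\xi):=\sum_k x_k\xi^k$ be a formal power series. The increments $x_k-x_{k-1}$, $k\ge1$, have the generating series $(1-\xi)X-x_0$. So (5) and (7) give

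$$X-x_0=\xi S\big(X+g\cdot((1-\xi)X-x_0)\big).$$

Since $1-N=\xi(1+(1-\xi)g)$, this is

$$D(\xi)X(\xi)=(I-\xi g(\xi)S)x_0,\qquad D(\xi):=I-S+N(\xi)S. \tag{8}$$

We claim that

$$\|x\|\le\frac2\gamma\|D(\xi)x\|\qquad\text{for all } x \text{ and all } |\xi|\le1+\gamma. \tag{9}$$

If $|N(\xi)|\le\delta/2$, then (4) gives $\|D(\xi)x\|\ge\delta\|x\|/2$. This suffices because $\gamma\le\delta$. Otherwise, Lemma 4.1 and (4) give

$$\operatorname{Re}\langle D(\xi)x,Sx\rangle\ge\gamma\|Sx\|^2,$$

so $\|Sx\|\le\|D(\xi)x\|/\gamma$. Moreover,

$$x=D(\xi)x+(1-N)Sx,\qquad |1-N|\le1.01(1+2.01\cdot0.34)<1.8.$$

Hence $\|x\|\le(1+1.8/\gamma)\|D(\xi)x\|$, and (9) follows.

The set of points of the disk $|\xi|\le1+\gamma$ at which $D(\xi)$ is invertible is relatively open. It is closed by (9), and it contains $0$ because $D(0)=I$. So it is the whole disk. By (8), $X$ is therefore the Taylor series of a function analytic near this disk, and on the disk

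$$\|X(\xi)\|\le\frac2\gamma(1+1.01\cdot0.34)\|x_0\|\le\frac3\gamma\|x_0\|.$$

Cauchy's estimate gives the bound on $x_n$. Finally,

$$\gamma=\frac{(\tau\delta^2)^{2/3}}{120\cdot625^{2/3}}\ge\frac{(\tau\delta^2)^{2/3}}{8800},$$

and $\log(1+\gamma)\ge0.99\gamma$. ∎

## 5 Lower bounds

We next show that no nonnegative factors achieve a better order. The first step is to record what their sign implies for the polynomials of the iteration.

**Definition 2** The set $\mathcal P_n$ consists of the polynomials $p_n$ obtainable from a recursion

$$p_0=1,\qquad p_{k+1}(w)=p_k(w)+w\sum_{j=0}^k h_{k,j}\,p_j(w),\qquad h_{k,j}\ge0. \tag{10}$$

Every $f\in\mathcal P_n$ has degree at most $n$ and satisfies $f(s)\ge1$ for $s\ge0$.

**Lemma 5.1** *Let $\alpha_k\ge0$ and $t_{k,j}\ge0$. There are polynomials $f_n\in\mathcal P_n$, depending only on these parameters, such that (5) gives $x_n=f_n(T-I)x_0$ for every linear $T$.*

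*Proof* Define

$$f_0=1,\qquad p_k=f_k+\sum_{j=1}^kt_{k,j}(f_j-f_{j-1}),\qquad f_{k+1}=p_k+\alpha_kwp_k.$$

Then $x_k=f_k(T-I)x_0$. Let $\mathcal K_k$ be the convex cone generated by $wp_0,\dots,wp_k$. By induction,

$$f_{k+1}-f_k=\alpha_kwp_k+\sum_{j=1}^kt_{k,j}(f_j-f_{j-1})\in\mathcal K_k.$$

Consequently,

$$p_{k+1}-p_k=\alpha_kwp_k+\sum_{j=1}^{k+1}t_{k+1,j}(f_j-f_{j-1})\in\mathcal K_k.$$

Also $f_n-p_{n-1}\in\mathcal K_{n-1}$. So the sequence $p_0,\dots,p_{n-1},f_n$ has the form (10). ∎

The polynomials (10) are weighted independence polynomials of interval graphs, the interval $[j,k]$ having weight $h_{k,j}$; see [15] for background. The inequality $f(2s)\le f(s)^2$ is elementary for such polynomials. We need an extension to complex arguments.

**Lemma 5.2** *Let $f\in\mathcal P_n$, $s>0$ and $\zeta=a+ib$, where $a\ge1$ and $|b||\zeta|\le a(a-1)$. Then*

$$|f(\zeta s)|\le f(s)^a.$$

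*Proof* For the sequence (10) defining $f$, put $P_k:=p_k(s)$ and $Q_k:=p_k(\zeta s)$. Then $1=P_0\le P_1\le\cdots$ and $Q_0=1$. Suppose that $|Q_j|\le P_j^a$ for all $j\le k$. We prove the same bound for $k+1$.

For $l\le k$, the recursion and the convexity of $x\mapsto x^a$ give

$$|Q_{l+1}-Q_l|\le|\zeta|s\sum_{j=0}^lh_{l,j}P_j^a\le|\zeta|P_l^{a-1}(P_{l+1}-P_l)\le\frac{|\zeta|}a\left(P_{l+1}^a-P_l^a\right). \tag{11}$$

Fix $j\le k$ and set $r:=P_j/P_k\in(0,1]$. Summing (11) from $j$ to $k-1$, we obtain

$$|\operatorname{Im}(\overline{Q_k}Q_j)|=|\operatorname{Im}((\overline{Q_k}-\overline{Q_j})Q_j)|\le\frac{|\zeta|}aP_k^{2a}r^a(1-r^a).$$

Together with $\operatorname{Re}(\overline{Q_k}Q_j)\le P_k^{2a}r^a$ and the assumption on $\zeta$, this yields

$$\operatorname{Re}(\zeta\overline{Q_k}Q_j)\le P_k^{2a}r^a\big[a+(a-1)(1-r^a)\big].$$

Since $1-r^a\le a\log(1/r)$, the bracket is at most $a\big(1+(a-1)\log(1/r)\big)\le ar^{1-a}$. Thus

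$$\operatorname{Re}(\zeta\overline{Q_k}Q_j)\le aP_k^{2a-1}P_j.$$

Multiply by $sh_{k,j}$ and sum over $j$. With $u:=P_{k+1}/P_k-1\ge0$, we get

$$\operatorname{Re}\big(\overline{Q_k}(Q_{k+1}-Q_k)\big)\le auP_k^{2a}.$$

By (11), we also have $|Q_{k+1}-Q_k|\le|\zeta|uP_k^a$. Moreover, $|\zeta|^2\le a^2+|b||\zeta|\le a(2a-1)$. Therefore

$$|Q_{k+1}|^2\le P_k^{2a}\big(1+2au+a(2a-1)u^2\big)\le P_k^{2a}(1+u)^{2a}=P_{k+1}^{2a}.$$

The last inequality follows from Taylor's formula, because $2a\ge2$. ∎

The next inequality is the main tool. It resembles Bode's sensitivity integral in control theory, and it holds at every scale $s$.

**Lemma 5.3** *For all $n$, all $f\in\mathcal P_n$ and all $s>0$,*

$$\int_{\mathbb R}\log|f(i\omega)|\,K_s(\omega)\,d\omega\ge0.$$

*Proof* On the strip $0\le\operatorname{Re}z\le1$, set

$$\zeta(z):=2\sin(\pi z/3),\qquad F(z):=f(s\zeta(z))\,f(s)^{-\zeta(z)}.$$

Since $\operatorname{Re}\zeta\ge0$ and $f(s)\ge1$, we have $|F|\le|f(s\zeta)|$. So the growth condition of Lemma 2.1 holds. Also $F(1/2)=1$.

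Write $u=\pi y/3$. At $z=1+iy$ we have $\zeta=a+ib$ with $a=\sqrt3\cosh u$ and $b=\sinh u$. Hence $b^2=(a^2-3)/3$ and $|\zeta|^2\le4a^2/3$. It follows that

$$b^2|\zeta|^2\le\tfrac49a^2(a^2-3)\le a^2(a-1)^2,$$

because $9(a-1)^2-4(a^2-3)=5a^2-18a+21>0$. By Lemma 5.2, $|F(1+iy)|\le1$.

At $z=iy$ we have $|F|=|f(2is\sinh u)|$. Lemma 2.1 now gives

$$\int_{\mathbb R}\frac{\log|f(2is\sinh u)|}{\cosh\pi y}\,dy\ge0.$$

Substitute $\omega=2s\sinh u$. Since $\cosh3u=(1+4\sinh^2u)\cosh u$, we find $dy/\cosh\pi y=K_s(\omega)\,d\omega$. ∎

We move this inequality to the unit circle by the classical Bernstein-Walsh argument. Related uses of polynomial approximation for lower bounds can be found in [2].

**Lemma 5.4** *Let $0\le d\le1/10$ and $s>0$. There is a Borel probability measure $\nu$ on $\mathbb T_d$ such that, for all $n$ and all $f\in\mathcal P_n$,*

$$\int\log|f(\mu-1)|\,d\nu(\mu)\ge-n\left(s^2+\frac{2d^2}s+d^2\right). \tag{12}$$

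*If $d=0$, then $\nu$ has a density at most $2(2+s)/s$ with respect to $m$.*

*Proof* Put $c:=\sqrt{1-d^2}$. For $d=0$, let $M(z):=z$ and $\Psi(w):=1+w$. For $d>0$, let

$$M(z):=z\,\frac{cz-1}{z-c},\qquad \Psi(w):=\frac{w+2+\sqrt{w^2+4d^2(1+w)}}{2c}.$$

The radicand vanishes only at points with real part $-2d^2$. We take the square root that is analytic near $\operatorname{Re}w\ge0$ and positive for $w\ge0$. Since $\Psi(w)$ solves $cz^2-(w+2)z+c(1+w)=0$, in both cases

$$M(\Psi(w))=1+w.$$

Suppose $d>0$. For $z\in\mathbb T$ we have $|M(z)|=1$ and

$$|M(z)+1|=\frac{c|z^2-1|}{|z-c|}=\frac{2c|\operatorname{Im}z|}{|z-c|}\le2c.$$

So $M(\mathbb T)\subseteq\mathbb T_d$, and in particular $\operatorname{Re}(M(z)-1)<0$ on $\mathbb T$. Thus $|\Psi|$ never equals $1$ on $\operatorname{Re}w\ge0$. As $\Psi(0)>1$, we have $|\Psi|>1$ there. For $d=0$, clearly $|\Psi(i\omega)|>1$ when $\omega\ne0$.

In both cases $\Psi(w)/(1+w)\to1/c$ as $w\to\infty$ in the half-plane. So $\log|\Psi(w)/(1+w)|$ is bounded and harmonic there, and

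$$\int_{\mathbb R}\log|\Psi(i\omega)|K_s(\omega)\,d\omega=2\log\Psi(s)-\log\Psi(2s)\le s^2+\frac{2d^2}s+d^2. \tag{13}$$

For the inequality we used

$$\Psi(s)\le\frac{(1+s)(1+d^2/s)}c,\qquad \Psi(2s)\ge\frac{1+2s}c,\qquad \frac{(1+s)^2}{1+2s}\le1+s^2,\qquad -\log c\le d^2.$$

Define a probability density on $\mathbb T$ by

$$\varrho(z):=\int_{\mathbb R}\Pi(\Psi(i\omega),z)K_s(\omega)\,d\omega,$$

and let $\nu$ be the image of $\varrho\,dm$ under $M$. For $f\in\mathcal P_n$, the function $z^{-n}f(M(z)-1)$ is analytic on $|z|\ge1$, including infinity. The logarithm of its modulus is subharmonic, so for $\omega\neq0$

$$\log|f(i\omega)|\le n\log|\Psi(i\omega)|+\int_{\mathbb T}\log|f(M(z)-1)|\,\Pi(\Psi(i\omega),z)\,dm(z).$$

Integrate against $K_s$. The order of integration may be changed because $\log|f(M(z)-1)|$ is bounded above on $\mathbb T$. Lemma 5.3 and (13) then give (12).

Finally, let $d=0$ and $z\in\mathbb T\setminus\{1\}$. The function $w\mapsto\Pi(1+w,z)$ is nonnegative, bounded and harmonic on $\operatorname{Re}w\ge0$. Since $K_s\le2H_s$, we get

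$$\varrho(z)\le2\Pi(1+s,z)\le\frac{2(2+s)}s.\qquad∎$$

Our examples all have the following form. Given a probability measure $\nu$ on $\mathbb T_\delta$, let

$$\mathcal H:=L^2(\nu;\mathbb C),\qquad (Tx)(\mu):=\mu\,x(\mu),\qquad x_0\equiv1, \tag{14}$$

where $\mathcal H$ is regarded as a real Hilbert space. Then $T$ is a linear isometry in $\mathcal T_\delta$, $\operatorname{Fix}T=\{0\}$ and $\|x_0\|=1$. By Lemma 5.1 and Jensen's inequality,

$$\log\|x_n\|\ge\int\log|f_n(\mu-1)|\,d\nu(\mu). \tag{15}$$

**Theorem 5.1** *For each $0<\delta\le1/10$, there is an example (14) on which the iteration (5) satisfies*

$$\|x_n\|\ge\exp\left(-4\delta^{4/3}n\right)$$

*for every $n$ and every choice of $\alpha_k\ge0$ and $t_{k,j}\ge0$.*

*Proof* Take $\nu$ from Lemma 5.4 with $d=\delta$ and $s=\delta^{2/3}$. Then (12) and (15) give $\log\|x_n\|\ge-n(3\delta^{4/3}+\delta^2)$. ∎

The bound improves when the factors are small, or when they must work for all operators.

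**Theorem 5.2** *Let $0<\delta\le1/10$.*

*(i) For each $\tau\in[0,1/3]$, there is an example (14) on which all $\tau$-admissible parameters give*

$$\|x_n\|\ge\exp\left(-\big(98\delta^2+23(\tau\delta^2)^{2/3}\big)n\right),\qquad n=0,1,\dots$$

*(ii) There is an example (14) with the following property. Fix $\alpha_k\ge0$ and $t_{k,j}\ge0$ such that (5) is bounded for every linear isometry of a separable Hilbert space and every starting point. Then, for some $L\ge1$ depending only on these parameters,*

$$\|x_n\|\ge L^{-1}\exp(-98\delta^2n),\qquad n=0,1,\dots$$

*Proof* Let $7\delta\le s\le0.7$, and let $\nu_0$ be the measure of Lemma 5.4 for $d=0$. The arc $\mathcal G:=\mathbb T\setminus\mathbb T_\delta$ has $m(\mathcal G)=(2/\pi)\arcsin\delta$, and $\arcsin\delta\le1.002\,\delta$. Hence

$$\nu_0(\mathcal G)\le\frac{4(2+s)\arcsin\delta}{\pi s}\le\frac{7\delta}{2s}\le\frac12.$$

In (14), take for $\nu$ the normalized restriction of $\nu_0$ to $\mathbb T_\delta$. If $|f_n(\mu-1)|\le L$ on $\mathcal G$, where $L\ge1$, then (12) and (15) give

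$$\log\|x_n\|\ge\frac{-ns^2-\nu_0(\mathcal G)\log L}{1-\nu_0(\mathcal G)}\ge-2ns^2-\frac{7\delta}s\log L. \tag{16}$$

(i) Fix $\mu\in\mathcal G$ and write $f_k$ for $f_k(\mu-1)$. Put

$$\lambda_k:=1-\alpha_k+\alpha_k\mu,\qquad u_k:=\sum_{j=1}^kt_{k,j}(f_j-f_{j-1}),\qquad R:=1+3\tau\delta.$$

Then $|\lambda_k|\le1$, $|\lambda_k-1|\le2\delta$ and $f_{k+1}=\lambda_k(f_k+u_k)$. Suppose that $|f_k|\le R^k$ and $|f_j-f_{j-1}|\le3\delta R^k$ for $1\le j\le k$, as is true for $k=0$. Then $|u_k|\le3\tau\delta R^k\le\delta R^k$, so

$$|f_{k+1}|\le R^{k+1},\qquad |f_{k+1}-f_k|\le2\delta R^k+\delta R^k.$$

By induction, we may take $L=e^{3\tau\delta n}$ in (16). This gives

$$\log\|x_n\|\ge-n\left(2s^2+21\tau\delta^2/s\right).$$

The choice $s=\max\{7\delta,(\tau\delta^2)^{1/3}\}\le0.7$ proves (i).

(ii) Apply the assumption to multiplication by $\mu$ on $L^2(m;\mathbb C)$. The uniform boundedness principle shows that

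$$L:=\sup_n\max_{\mu\in\mathbb T}|f_n(\mu-1)|<+\infty.$$

Now use (16) with $s=7\delta$. ∎

*Remark 5.1* In Theorems 5.1 and 5.2(i), the operator and the starting point are fixed before the parameters. These bounds therefore cover line searches and all other rules that select the parameters, within the stated ranges, from the iterates. For prescribed parameters and a given $n$, a plane rotation suffices, since some $\mu\in\mathbb T_\delta$ has $|f_n(\mu-1)|\ge\|x_n\|$.

*Remark 5.2* Weakly convergent sequences are bounded. So Theorem 5.2(ii) applies to Proposition 1, and to any extension of it to prescribed nonnegative factors in (5). It also shows the price of Theorem 4.1: for fixed $\tau>0$ and sufficiently small $\delta$, the factors (7) produce unbounded iterates for some linear isometry outside $\mathcal T_\delta$.

## 6 Implications

We first combine the preceding bounds and then specialize them to operator splitting. Define the best worst-case error after $n$ steps by

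$$e_n(\delta,\tau):=\inf\ \sup_{T\in\mathcal T_\delta,\ x_0\notin\operatorname{Fix}T}\ \frac{\operatorname{dist}(x_n,\operatorname{Fix}T)}{\operatorname{dist}(x_0,\operatorname{Fix}T)},$$

where the infimum runs over all $\tau$-admissible parameters in (5).

**Theorem 6.1** *Let $0<\delta\le1/10$ and $\tau\in[0,+\infty]$. With $\Gamma=\Gamma(\delta,\tau)$ from (3) and $c_0:=1/15000$,*

$$e^{-100\Gamma n}\le e_n(\delta,\tau)\le\frac{3}{c_0\Gamma}\,e^{-c_0\Gamma n},\qquad n=0,1,\dots$$

*In particular, for $0<\varepsilon\le\delta$, the least $n$ with $e_n(\delta,\tau)\le\varepsilon$ lies between two positive absolute multiples of $\Gamma^{-1}\log(1/\varepsilon)$.*

*Proof* The lower bound follows from Theorem 5.2(i) if $\tau\le1/3$, and from Theorem 5.1 otherwise.

For the upper bound we may assume $\tau\le1/3$. If $\tau\ge3\delta$, then $\Gamma\le\frac32(\tau\delta^2)^{2/3}$, and Theorem 4.1 applies with $\gamma\ge\log(1+\gamma)\ge c_0\Gamma$. If $\tau<3\delta$, then $\Gamma\le4\delta^2$. In this case take $\alpha_k\equiv1/2$ and no inertia, which gives the factor $e^{-n\delta^2/2}$ by (4).

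The last assertion follows because $\Gamma\ge\delta^2$ implies $\log(3/(c_0\Gamma))\le7\log(1/\delta)$. ∎

Now let $U,V$ be closed subspaces with normal cone operators $A,B$. The resolvents of $A$ and $B$ are the projections $P_U$ and $P_V$, whatever the scaling factor. The inertial Peaceman/Douglas-Rachford splitting of [7] for $0\in A(x)+B(x)$, extended to several increments, is thus (5) with

$$T=(2P_V-I)(2P_U-I).$$

Let $\theta$ be the Friedrichs angle between $U$ and $V$. It is proved in [3] that the Douglas-Rachford operator $S=(I+T)/2$ satisfies $\|S^n-P_{\operatorname{Fix}T}\|=\cos^n\theta$ for $n\ge1$.

**Corollary 1** *Theorem 6.1 remains true when $\mathcal T_\delta$ is replaced by the operators $(2P_V-I)(2P_U-I)$ with $\sin\theta\ge\delta$. Thus, for $0<\varepsilon\le\delta\le1/10$, the splitting with the best nonnegative inertial factors needs a number of steps of order $\delta^{-4/3}\log(1/\varepsilon)$ in the worst case. Factors summing to less than $1/3$ attain this order, whereas the plain splitting needs order $\delta^{-2}\log(1/\varepsilon)$.*

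*Proof* Since $T$ is an isometry, $\|x\|^2=\|Sx\|^2+\|x-Sx\|^2$. By the result of [3] with $n=1$, (2) holds exactly when $\sin\theta\ge\delta$. So the upper bound applies.

It remains to realize the examples (14). Choose a measurable square root $\sqrt\mu$ on $\mathbb T_\delta$. Let $U$ be the subspace of real-valued functions and $V:=\sqrt\mu\,U$. The reflections in $U$ and $V$ are $x\mapsto\overline x$ and $x\mapsto\mu\overline x$, where the bar denotes complex conjugation. Their composition is multiplication by $\mu$. ∎

As the resolvents do not depend on the scaling factor, a self-adaptive scaling rule such as the one in [7] does not affect this lower bound.

## 7 Conclusions

For affine non-expansive operators with an error bound of modulus $\delta\le1/10$, we have found the order of the best rate attainable by nonnegative inertial factors, for every upper bound on their sum. A sum below $1/3$, spread over a long memory, already gives the optimal order $\delta^{4/3}$. Prescribed nonnegative factors that work for all non-expansive operators give at most the order $\delta^2$.

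The constants have not been optimized. The rate guaranteed by Theorem 4.1 exceeds that of the plain iteration only for $\delta$ below about $10^{-6}$, and we make no claim about practical performance. The sharp constant in front of $\delta^{4/3}$ is unknown. Our lower bounds also hold for the larger class of nonlinear non-expansive operators satisfying (2), but the upper bound uses that $T$ is affine. Whether nonnegative inertia can beat the order $\delta^2$ on that class remains open.

## A Proof of Lemma 4.1

The function $g$ combines moving averages on two time scales, $1/\beta$ and $1/\eta$. Momentum with several decay rates has been used for minimization in [10]. Here the two scales are matched so that the inertia supplies damping for $\beta\ll|1-\xi|\ll\eta$, where the plain iteration has too little.

*Proof* From (6), $\delta\le1/10$ and $3\delta\le\tau\le1/3$, we get $\beta\le1/500$ and $(\beta/\eta)^3=\beta/(4\tau)\le1/600$. Hence

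$$\beta\le\eta/8,\qquad \eta\le1/50,\qquad \gamma\le\beta/600.$$

Let $|\xi|\le1+\gamma$, so that $|\xi|\le1.01$. Put $\sigma:=1-\xi$ and $z:=\sigma+\beta$. Since $\operatorname{Re}\sigma\ge-\gamma$, both $z$ and $\sigma+\eta$ have positive real part, and

$$|\sigma|\le|z|,\qquad \left|\frac\beta z\right|\le\frac{600}{599},\qquad \left|\frac\eta{\sigma+\eta}\right|\le\frac{600}{599}.$$

Thus $|g|\le\tau(600/599)^3\le0.34$.

If $|z|\le16\beta$, then

$$|N|\le16\beta(1+1.01\cdot0.34)\le25\beta=\delta/2.$$

From now on let $\rho:=|z|\ge16\beta$. Since $\tau\beta^2/4=\eta^3/16$, we have

$$N=\sigma-\sigma g+\sigma^2g,\qquad \sigma g=\frac{\eta^3}{16}G,\qquad G:=\frac\sigma{z^2}\left(\frac\eta{\sigma+\eta}+\frac{3\beta}z\right).$$

The last term of $N$ is small:

$$|\sigma^2g|\le\frac{\eta^3}{16}\left(\frac{600}{599}+\frac3{16}\right)\le\frac{\eta^3}{12}\le\frac{\eta^2}{600}. \tag{17}$$

With $q:=\eta/(\eta-\beta)\in[1,8/7]$, partial fractions give

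$$G=\frac{q^2}z+\frac{(3-q)\beta}{z^2}-\frac{3\beta^2}{z^3}-\frac{q^2}{\sigma+\eta}.$$

Let $a:=\operatorname{Re}z\in(0,\rho]$. Then

$$\operatorname{Re}\frac1z=\frac a{\rho^2},\qquad \operatorname{Re}\frac1{z^2}=\frac{2a^2-\rho^2}{\rho^4}\le\frac{2a}{\rho^3}-\frac1{\rho^2},\qquad \operatorname{Re}\frac1{z^3}=\frac{4a^3-3a\rho^2}{\rho^6}\ge-\frac{3a}{\rho^4}.$$

Therefore

$$\operatorname{Re}G\le\frac a{\rho^2}\left[q^2+\frac{2(3-q)\beta}\rho+\frac{9\beta^2}{\rho^2}\right]-\frac{(3-q)\beta}{\rho^2}-\operatorname{Re}\frac1{\sigma+\eta}.$$

The bracket is at most $\frac{64}{49}+\frac14+\frac9{256}<\frac{13}7\le3-q$. Since $a-\beta=\operatorname{Re}\sigma$, it follows that

$$\operatorname{Re}G\le\frac{(3-q)\operatorname{Re}\sigma}{\rho^2}-\operatorname{Re}\frac1{\sigma+\eta}.$$

Combining this with (17), we obtain

$$\operatorname{Re}N\ge\kappa\operatorname{Re}\sigma+\frac{\eta^3}{16}\operatorname{Re}\frac1{\sigma+\eta}-\frac{\eta^2}{600},\qquad \kappa:=1-\frac{(3-q)\tau\beta^2}{4\rho^2}\in[1/2,1].$$

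Next,

$$\operatorname{Re}\sigma=\tfrac12\left(|\sigma|^2+1-|\xi|^2\right)\ge\tfrac12|\sigma|^2-2\gamma.$$

Hence

$$\operatorname{Re}N\ge\frac{|\sigma|^2}4+\frac{\eta^3}{16}\operatorname{Re}\frac1{\sigma+\eta}-2\gamma-\frac{\eta^2}{600}.$$

The first two terms are nonnegative. If $|\sigma|\ge\eta/3$, the first is at least $\eta^2/36$. If $|\sigma|\le\eta/3$, then $\operatorname{Re}(\sigma+\eta)^{-1}\ge3/(4\eta)$, so the second is at least $3\eta^2/64\ge\eta^2/36$. In either case,

$$\operatorname{Re}N\ge\left(\frac1{36}-\frac1{60}-\frac1{600}\right)\eta^2\ge\frac{\eta^2}{120}=\gamma.\qquad∎$$
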